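\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Shift}{\mathsf{Shift}}
\newcommand{\Neg}{\mathsf{Neg}}
\newcommand{\Thr}{\mathsf{Thr}}

\title{Throttling Equilibria Are Hard to Approximate with Three Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Throttling keeps an advertiser within her budget by entering her into a random fraction of the auctions. For second-price auctions, finding an approximate throttling equilibrium is known to be PPAD-hard, but the known reductions use a number of goods that grows with the instance. We show that three goods suffice. For every fixed $\delta\in(0,1)$, finding a $\delta$-approximate throttling equilibrium is PPAD-complete in markets with three goods, even if each buyer bids on at most two of them. Hardness persists when each of the $n$ buyers may miss her target participation probability, in either direction, by a factor of $n^{1/55}$. In contrast, exact pacing equilibria are known to be computable in polynomial time for any fixed number of goods. Our hard instances use bids and budgets of exponentially different sizes. We show that a large spread is needed unless PPAD has quasi-polynomial algorithms: for fixed $\delta$ and a fixed number of goods, the problem can be solved in quasi-polynomial time when the largest bid is at most polynomially larger than the smallest budget. Finally, we give a polynomial-time algorithm for one good. The case of two goods remains open.
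\end{abstract}

\section{Introduction}

Advertising platforms sell impressions by auction, and they manage the budgets of the advertisers who take part. One way to do this is \emph{throttling}. The platform leaves the bids of an advertiser unchanged, but admits her to each auction only with some probability, chosen so that her budget lasts. This probability affects how often her competitors win and what they pay. A \emph{throttling equilibrium} is a choice of probabilities under which nobody overspends and only those who exhaust their budgets are throttled.

\citet{CKK} studied the computation of these equilibria. Their main hardness theorem says that, for second-price auctions, finding a $\delta$-approximate equilibrium is PPAD-hard for some constant $\delta>0$, even with three bids per good. \citet{Liu} extended hardness to every constant $\delta<1$, which is the entire nontrivial range, with a number of bids per good and per buyer that depends on $\delta$. \citet{Shi} and \citet{HLY} proved that the exact problem is FIXP-complete.

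All of these reductions give each gate of a circuit its own goods. A good in this model stands for a type of user, and a platform may well have many advertisers but only a few user types. One might hope that such markets are easy. For multiplicative pacing, the other standard method of budget management, they are: \citet{HYWL} compute an exact second-price pacing equilibrium in polynomial time whenever the number of goods is fixed. We ask whether throttling admits a similar algorithm, even a very inaccurate one, and show that it does not unless all of PPAD can be solved in polynomial time.

\subsection{Main Contributions}

All results concern second-price auctions, with bids and budgets written in binary.

\textbf{Three Goods:} For every fixed $\delta\in(0,1)$, finding a $\delta$-approximate throttling equilibrium is PPAD-complete in markets with three goods and at most two positive bids per buyer (Theorem~\ref{thm:main}). Thus the optimal range of $\delta$ obtained by \citet{Liu} is already reached with three goods in total. The problem stays hard if $1-\delta=n^{-1/55}$ and every buyer may also overspend by a factor of $n^{1/55}$, where $n$ is the number of buyers. Unlike the earlier results, ours does not bound the number of bids per good. It cannot, since only boundedly many buyers would then be bidding.

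\textbf{Bounded Spread:} The numbers in our instances have polynomially many bits, but their sizes differ exponentially. Let $R\ge2$ bound the ratio of the largest bid to the smallest budget. With $m$ goods, we find a $\delta$-approximate equilibrium in time $(n+1)^{O(m\delta^{-1}\log^2(mR/\delta))}$ times a polynomial in the input size (Theorem~\ref{thm:spread}). So, for fixed $m$ and $\delta$, hardness cannot hold with polynomial $R$ unless PPAD has quasi-polynomial algorithms.

\textbf{One Good:} With a single good, a $\delta$-approximate equilibrium can be found in time polynomial in the input size and $\log(1/\delta)$ (Theorem~\ref{thm:one}). Two is therefore the only number of goods for which the complexity is unresolved.

\subsection{Comparison of Pacing and Throttling}

\citet{CKK} observed that approximate pacing and approximate throttling have the same complexity in general second-price markets, and \citet{Liu} showed that they also have the same threshold of inapproximability. Table~\ref{tab:compare} shows that they part ways when there are few goods. Under pacing, the highest bid on each good determines the multipliers of all buyers, so the search takes place in a space of fixed dimension. Under throttling, a buyer anywhere in the ranking may win, and she then pays a price set by the buyers below her. One good can therefore host many nearly independent auctions.

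\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{Unrestricted number of goods} & \textbf{Three goods}\\ \hline
Throttling & PPAD-hard for every fixed error below 1 & PPAD-hard for every fixed error below 1\\
 & \citep{Liu} & (Theorem~\ref{thm:main})\\ \hline
Pacing & PPAD-hard for every fixed error below 1 & Exact equilibrium in polynomial time\\
 & \citep{Liu} & \citep{HYWL}\\ \hline
\end{tabular}
\caption{The complexity of equilibria in second-price auctions.}
\label{tab:compare}
\end{table}

\subsection{Additional Related Work}

Our reduction builds on several earlier ideas. \citet{Liu} amplifies a signal by placing many \emph{blockers} above a buyer, so that her payment is multiplied by the probability that all of them are absent. We use the same source of amplification. In his construction the blockers of a gate interfere only with goods reserved for that gate. In ours they change the payments of all later gates, and this effect has to be cancelled.

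\citet{HLN} embed a circuit in a single generalized second-price auction by giving the gates geometrically spaced bid levels. They notice that wires running in one direction of the ranking are harmless while those in the other direction are costly, and they prove that the Pure-Circuit problem of \citet{DFHM} stays hard when the costly wires have bounded span. We also use spaced levels and face a similar asymmetry. However, their bidders may occupy many positions in the ranking, whereas a throttled buyer has one position per good. We need the number of costly wires to be just two, which leads us to a different source problem.

That problem is derived from the two-dimensional fixed point problem of \citet{CD}. \citet{DFS} also start from a two-dimensional problem to obtain hard circuits of restricted shape, using exact arithmetic. Evaluating a circuit at several shifted points is a device of \citet{DGP}. The use of Gray codes to confine uncertainty to a single bit is familiar from metastability-containing circuits \citep{FFL}.

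\section{Model}

We use the model of \citet{CKK}. A \emph{throttling game} has $n$ buyers and $m$ goods. Buyer $i$ has a rational bid $b_{ij}\ge0$ on each good $j$ and a rational budget $B_i>0$. She participates with probability $\theta_i$, independently of the other buyers. Each good ranks the buyers by bid, with ties resolved by a fixed priority. The highest participant wins and pays the bid of the next participant, or zero if there is none.

Let $W_{ij}(\theta)$ be the product of $1-\theta_k$ over the buyers $k$ ranked above $i$ on good $j$. Let $Q_{ij}(\theta)$ be the expected highest bid among the participants ranked below $i$, counting zero if there are none. Buyer $i$ spends $\theta_iC_i(\theta)$ in expectation, where
\[
C_i=\sum_{j}C_{ij},\qquad C_{ij}=W_{ij}Q_{ij}.
\]
We call $C_i$ her \emph{cost}. It does not depend on $\theta_i$. Her \emph{target}, the largest probability she can afford, is
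\[
f_i(\theta)=\frac{B_i}{\max\{B_i,C_i(\theta)\}}>0.
\]

\begin{definition}[Approximate Throttling Equilibrium]
A profile $\theta\in[0,1]^n$ is a $\delta$-approximate throttling equilibrium if every buyer $i$ spends at most $B_i$, and either spends at least $(1-\delta)B_i$ or has $\theta_i\ge1-\delta$. Equivalently, $(1-\delta)f_i(\theta)\le\theta_i\le f_i(\theta)$ for all $i$.
\end{definition}

The case $\delta=0$ gives exact equilibria. \citet{CKK} proved that an exact equilibrium always exists and that finding an approximate one is in PPAD. Our lower bound applies to a weaker notion, which also permits overspending by a factor of $K$.

\begin{definition}[Balanced Profile]
For $K\ge1$, a profile $\theta\in[0,1]^n$ is $K$-balanced if $f_i(\theta)/K\le\theta_i\le Kf_i(\theta)$ for all $i$.
\end{definition}

A $\delta$-approximate equilibrium is $K$-balanced for every $K\ge1/(1-\delta)$. Logarithms are to base 2, and $a=b\pm c$ means $|a-b|\le c$.

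\section{Throttling with Three Goods}

Informally, the result of this section is that three types of users already make it as hard to throttle every buyer roughly correctly as it is to find a Brouwer fixed point. In particular, unless PPAD is easy, no efficient dynamics can reach such a profile in every three-good market.

\begin{theorem}\label{thm:main}
Consider second-price throttling games with three goods in which every buyer has at most two positive bids.
\begin{enumerate}
\item For every fixed $\delta\in(0,1)$, finding a $\delta$-approximate throttling equilibrium is PPAD-complete.
\item Finding a $K$-balanced profile is PPAD-hard for every fixed $K\ge1$, and also for $K=n^{1/55}$.
\end{enumerate}
\end{theorem}

We reduce from the following problem, stated up to a renaming of colors and coordinates. A coloring of the grid $\{0,\dots,2^k-1\}^2$ with colors $0,1,2$ is \emph{valid} if each boundary point $p$ has color 1 when $p_1=0$, color 2 when $p_2=0<p_1$, and color 0 otherwise.

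\begin{theorem}[\citealp{CD}]\label{thm:cd}
Given a Boolean circuit that computes a valid coloring, it is PPAD-hard to find a unit square of the grid whose corners carry all three colors.
\end{theorem}

We first describe the reduction informally. The ranking of each good is cut into \emph{blocks}, whose bids decrease very rapidly. Almost all buyers participate with a tiny probability, and the logarithm of that probability serves as a signal. The cost of a buyer is then dominated by the largest probability below her in her own block, so her target is inversely proportional to it. On a logarithmic scale, a block computes the negative of a maximum, with an additive error of $O(\log K)$. The buyer passes the result on by also bidding in a later block of another good, where the prices are too low to affect her.

Two obstacles remain. The first is feedback. A buyer can pass a signal to an \emph{earlier} block only if nothing expensive lies below her there, so the signal ties up that good along its entire way. We show that two feedback wires are enough for PPAD-hardness. One of them occupies good 3. The other moves between goods 1 and 2, always using the one that the computation is leaving idle.

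The second obstacle is amplification, which negations and maxima cannot provide. We obtain it from blockers on good 1. They multiply all later costs on that good by a factor that depends on the profile and may be exponentially small. We cancel this factor by inverting twice within one block. To read the effect of a single group of blockers, we invert once just before the group and once just after it. Everything else then cancels.

\subsection{Circuits with Two Feedback Wires}

\begin{definition}[Two-Loop Circuit]
A two-loop circuit is a directed acyclic graph with two input nodes $y_1,y_2$ and $G$ gates. Each gate has one or two predecessors, and two gates $o_1,o_2$ are designated as outputs. Put $\varepsilon=1/(10G)$. For an assignment $v$ of reals to the nodes, let $\bar v(g)$ be the maximum of $-10$ and the values of the predecessors of $g$. The assignment is a \emph{solution} if every gate $g$ satisfies the condition of its type,
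\begin{itemize}
\item $\Shift_c$, for an integer $|c|\le10$: \ $v(g)=\bar v(g)+c\pm\varepsilon$;
\item $\Neg$: \ $v(g)=-\min\{\bar v(g),10\}\pm\varepsilon$;
\item $\Thr$: \ $v(g)\ge10$ if $\bar v(g)\le0$, and $v(g)\le-10$ if $\bar v(g)\ge1$;
\end{itemize}
and if, for $a=1,2$,
\begin{equation}\label{eq:loop}
v(o_a)\ge10\ \Rightarrow\ v(y_a)\ge9,\qquad v(o_a)\le-10\ \Rightarrow\ v(y_a)\le-9.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:circuit}
From a circuit for a valid coloring, one can build a two-loop circuit in polynomial time such that every solution $v$ yields a three-colored unit square. The square can be computed in polynomial time from comparisons of the values of $v$ with $6$ and $-6$.
\end{lemma}

\begin{proof}
\emph{From an input to a coordinate.} For each $a\in\{1,2\}$, build a chain $z_1,\dots,z_k$ with $z_1=y_a$ and
\[
z_{t+1}=\Thr\big(\Shift_{-7}(z_t,\Neg(z_t))\big).
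\]
In any solution,
\begin{equation}\label{eq:chain}
|v(z_t)|\le6\ \Rightarrow\ v(z_{t+1})\ge10,\qquad |v(z_t)|\ge9\ \Rightarrow\ v(z_{t+1})\le-10.
\end{equation}
Read position $t$ as $1$ if $v(z_t)>6$, as $0$ if $v(z_t)<-6$, and as undecided otherwise. By \eqref{eq:chain}, the positions after an undecided one read $1,0,\dots,0$. So at most one position is undecided.

Interpret a word $g_1\cdots g_k$ in the reflected Gray code, that is, as the integer whose $t$-th most significant bit is $g_1\oplus\dots\oplus g_t$. Let $I_a$ be the set of integers obtained by completing the word of chain $a$. If position $t$ is undecided, the binary expansions of the two completions agree before position $t$ and continue with $01\cdots1$ and $10\cdots0$. Hence $I_a$ consists of one integer or two consecutive integers. The words $10\cdots0$ and $0\cdots0$ encode $2^k-1$ and $0$, so \eqref{eq:chain} also gives
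\begin{equation}\label{eq:ends}
v(y_a)\ge9\ \Rightarrow\ I_a=\{2^k-1\},\qquad v(y_a)\le-9\ \Rightarrow\ I_a=\{0\}.
\end{equation}

\emph{Evaluating the coloring.} Take a Boolean circuit of binary OR gates and NOT gates that reads two Gray words and has, for $a=1,2$, an output stating that the encoded point has color $a$. Replace OR by $\Shift_0$ and NOT by $\Neg$. Make four copies, one for each $(c_1,c_2)\in\{-3,3\}^2$. The inputs of a copy are the gates $\Shift_{c_1}(z_t)$ on the first chain and $\Shift_{c_2}(z_t)$ on the second.

Regard an input as true when its value is positive. A decided position keeps its sign under both shifts, and has absolute value at least $3-\varepsilon$ afterwards. An undecided position has absolute value at least $3-\varepsilon$ after one of the two shifts. So every copy reads a point of $I_1\times I_2$, and in some copy all inputs have absolute value at least $2.9$. Let $p^*$ be the point read by that copy.

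Suppose the inputs of a copy have absolute value at least $\mu\in[0,10]$. By induction on $d$, a gate at depth $d$ has value at least $\mu-d\varepsilon$ if it is true in the Boolean evaluation, and at most $-\mu+d\varepsilon$ if it is false. Let $s_a$ combine the four outputs for color $a$ by $\Shift_0$ gates. Since $G\varepsilon=0.1$, we have $v(s_a)\ge2.8$ if $p^*$ has color $a$. Taking $\mu=0$, we have $v(s_a)\le0.1$ if color $a$ does not occur in $I_1\times I_2$. Set $o_a=\Thr(\Shift_2(\Neg(s_a)))$. Then $v(o_a)\ge10$ in the first case and $v(o_a)\le-10$ in the second.

\emph{Closing the loops.} If $p^*$ had color $a\in\{1,2\}$, then \eqref{eq:loop} and \eqref{eq:ends} would give $p^*_a=2^k-1$. A valid coloring does not use color $a$ on that side. So $p^*$ has color 0, and validity gives $p^*_1,p^*_2\ne0$. If a color $a\in\{1,2\}$ were missing from $I_1\times I_2$, then \eqref{eq:loop} and \eqref{eq:ends} would give $p^*_a=0$. Hence $I_1\times I_2$ carries all three colors, and it is a unit square.
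\end{proof}

\subsection{Construction of the Throttling Game}

Fix a two-loop circuit with $G$ gates and a power of two $K\ge2$. Set
\[
\kappa=\log K+4,\qquad E=6\kappa,\qquad T=20GE,\qquad L=44T\cdot2^{9E}.
\]
Here $E$ will bound the error of one block, $T$ is the unit in which signals are measured, and $L$ is the number of blockers per $\Thr$ gate. The circuit and these parameters determine the number $n$ of buyers below. We then set
\[
D=n+10T+E,\qquad P=2nD,\qquad \sigma=2^{-20P},\qquad \beta_t=\sigma^{5t}.
\]

A \emph{block} is a list of buyers attached to one good. Each good has a \emph{seed block} of level 0. The other blocks have the distinct levels $1,\dots,N$, and we name them by their levels. In a block of level $t$, the $r$-th buyer from the bottom bids $(1+r/n)\beta_t$. All unspecified bids are zero. Each buyer has one \emph{home} block, of which she is a \emph{resident}, and she appears in at most one other block, which lies on a different good.

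\paragraph{Blocks.} A block $t\ge1$ lists its residents first and its \emph{inputs} after them. The inputs are one \emph{floor buyer} followed by at most two \emph{wires}. The block has a \emph{floor} $\phi_t\in\{0,-10T\}$ and is of one of three kinds.
\begin{itemize}
\item An \emph{inverter} has a single resident, its output. She is a wire with budget $\sigma^4\beta_t$.
\item An \emph{ordinary repeater} has an integer \emph{offset} $c_t\in[-11T,10T]$. It lists any number of outputs, each a wire with budget $\sigma^32^{c_t}\beta_t$, and then a \emph{middle buyer} with budget $\sigma^3\beta_t$.
\item A \emph{blocking repeater} has offset $c_t=-4E-1$. It lists a single output, a \emph{blocker} with budget $\sigma2^{c_t}\beta_t$, and then a middle buyer with budget $\sigma^3\beta_t$.
\end{itemize}
Every wire is an output of her home and an input of one other block. Middle buyers and blockers appear only at home. Unless stated otherwise, a floor is $-10T$, and a repeater is ordinary, with offset 0 and one output.

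\paragraph{Seed.} The floor buyer of block $t$ has budget $\sigma^32^{\phi_t}$. Her home is the seed block of good 2 if block $t$ is on good 1, and the seed block of good 1 otherwise. There are three further buyers $u_1,u_2,u_3$, each with budget $\sigma^2$. The seed block of good $j$ lists its floor buyers, then $u_j$, then $u_{j+1}$, with indices modulo 3. It is the home of $u_j$.

\paragraph{Gates.} Each node of the circuit is \emph{represented} by a repeater on good 1. This repeater has one output per outgoing edge, and one more if the node is $o_1$ or $o_2$. Each gate gets a list of blocks, called its gadget. The first block receives a wire from each predecessor, and the last block represents the gate.
\begin{itemize}
\item For $\Shift_c$, a repeater on good 2 feeds a repeater on good 1 with offset $cT$.
\item For $\Neg$, an inverter on good 2 feeds a repeater on good 1.
\item For $\Thr$, we use the following blocks, in this order.
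\end{itemize}
\begin{center}\small
\begin{tabular}{|l|c|l|l|l|}
\hline
Block & Good & Kind & Wires received from & Special settings\\ \hline
$H_1$ & 2 & inverter & the predecessors & floor 0\\
$H_2$ & 1 & repeater & $H_1$ & \\
$H_3$ & 1 & inverter & none & floor 0\\
$H_4$ & 2 & repeater & $H_2$ & $L$ outputs\\
$H_5$ & 2 & repeater & $H_3$ & \\
$H_{6,1},\dots,H_{6,L}$ & 1 & blocking repeaters & $H_4$, one each & \\
$H_7$ & 1 & inverter & $H_5$ & \\
$H_8$ & 2 & repeater & $H_7$ & \\
$H_9$ & 1 & repeater & $H_8$ & offset $-11T$\\ \hline
\end{tabular}
\end{center}

\paragraph{Order and feedback.} List the two repeaters representing $y_1$ and $y_2$, then the gadgets in topological order, and then two inverters $Z_1,Z_2$ on good 2, which receive a wire from $o_1$ and $o_2$ respectively. Cut this list into maximal runs of blocks on the same good. The runs alternate between goods 1 and 2. The first is on good 1 and the last is $Z_1,Z_2$. Their number $q$ is at most $6G+2$, whatever the value of $L$.

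For $1\le r<q$, insert a repeater $Y_r$, called a \emph{relay}, right after run $r$ and on the same good as that run. Write $Y_q=Z_2$. At the front of the list, put an inverter $F$ on good 3 and then an inverter $Y_0$ on good 2. Their outputs feed the repeaters of $y_1$ and $y_2$ respectively. The resulting order defines the levels $1,\dots,N$. Finally, the output of $Z_1$ feeds $F$, and the output of $Y_r$ feeds $Y_{r-1}$ for $1\le r\le q$. These $q+1$ wires are \emph{backward}. Every other wire feeds a block later than her home. The layout has the following property.
\begin{quote}
$(\ast)$ If a backward wire with home $h$ feeds block $t$, then she is the last buyer of block $t$, and none of the blocks $t+1,\dots,h$ is on the same good as block $t$.
\end{quote}
Indeed, $F$ is the only block of positive level on good 3. The blocks after $Y_{r-1}$, up to and including $Y_r$, all lie on the good of run $r$, which is not the good of $Y_{r-1}$.

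\paragraph{Decoding.} Given a $K$-balanced profile $\theta$, define the \emph{signal} of a wire or floor buyer as $x_i=\log(\theta_i/\sigma^2)$, and that of a blocker as $x_i=\log\theta_i$. Let $M_t$ be the maximum of $\phi_t$ and the signals of the wires that feed block $t$. If block $t$ represents node $h$, set
\begin{equation}\label{eq:decode}
v(h)=(M_t+c_t)/T.
\end{equation}

\begin{lemma}\label{lem:sound}
For every $K$-balanced profile, \eqref{eq:decode} defines a solution of the two-loop circuit.
\end{lemma}

The proof is in Appendix~\ref{app:sound}. The main theorem follows quickly.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The game has three goods and at most two positive bids per buyer. It has $n=O(GL)=O(G^2K^{54}\log K)$ buyers. Since each block has its own floor buyer, $N\le n$, and all bids and budgets have $\mathrm{poly}(n)$ bits. Comparing $v(h)$ with $6$ or $-6$ amounts to comparing entries of $\theta$ with powers of two of polynomial length. So Theorem~\ref{thm:cd} and Lemmas~\ref{lem:circuit} and~\ref{lem:sound} give hardness for every fixed power of two $K\ge2$, and hence for every fixed $K\ge1$. Together with the membership result of \citet{CKK}, this also proves part 1.

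Now let $K$ be the least power of two that exceeds both $G^3$ and a large absolute constant. The reduction is still polynomial, and $n\le K^{55}$. Every $n^{1/55}$-balanced profile is then $K$-balanced, which completes part 2.
\end{proof}

\section{Algorithms for Markets with Few Goods}

We now show that two features of the reduction cannot simply be removed. The first is the wide range of its numbers. If that range is small, the costs on a good can drop by a noticeable factor only a few times along its ranking, and we can guess where they do.

\begin{theorem}\label{thm:spread}
Let $R=\max\{2,\max_{i,j}b_{ij}/\min_iB_i\}$ and $\delta\in(0,1)$. A $\delta$-approximate second-price throttling equilibrium can be computed in time $(n+1)^{O(m\delta^{-1}\log^2(mR/\delta))}$ times a polynomial in the input size.
\end{theorem}

The second feature is the passing of signals from one good to another. With a single good, the equilibrium conditions can be solved from the bottom of the ranking upward, which leaves a search over one parameter.

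\begin{theorem}\label{thm:one}
If $m=1$, a $\delta$-approximate second-price throttling equilibrium can be computed in time polynomial in the input size and $\log(1/\delta)$.
\end{theorem}

The proofs are in Appendices~\ref{app:spread} and~\ref{app:one}.

\section{Conclusion and Future Work}

Second-price throttling is PPAD-hard for every fixed approximation parameter below one in markets with only three goods, a setting in which exact pacing is tractable. The main question left open is the case of two goods. Our construction needs one good for computing and one for each feedback wire, and we do not know how to save any of them. It would also be interesting to know whether the quasi-polynomial bound for polynomial spread can be made polynomial, and how far the exponent $1/55$, which we have not optimized, can be raised.

\appendix
\section{Appendix: Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:sound}}\label{app:sound}

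Fix a $K$-balanced profile $\theta$. All its entries are positive. Each of $n$, $11T$ and $10T+4\kappa$ is at most $P$. Call buyer $i$ \emph{light} if $\theta_i\le\sigma^{1/2}$. Since $n\sigma^{1/2}\le1/2$, the light buyers are all absent with probability at least $1/2$.

We first show that a buyer responds essentially to her home block alone. For a buyer $i$ whose home is on good $j$, write $W_i=W_{ij}$. Let $\mu_i$ and $S_i$ be the maximum and the sum of $\theta_k$ over the buyers $k$ listed after $i$ in her home block.

\begin{lemma}\label{lem:response}
If the home of buyer $i$ has level $t$, then
\begin{equation}\label{eq:cost}
W_i\mu_i\ \le\ C_i/\beta_t\ \le\ 2W_iS_i+4\sigma^5.
\end{equation}
Consequently, for any $w>0$ and $r=B_i/(\beta_tw\mu_i)$:
\begin{enumerate}
\item[(i)] if $W_i\ge w/2$, then $\theta_i\le2^\kappa r$;
\item[(ii)] if $W_i\le w$, $S_i\le4\mu_i$, $w\mu_i\ge\sigma^5$ and $r\le1$, then $\theta_i\ge2^{-\kappa}r$.
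\end{enumerate}
\end{lemma}

\begin{proof}
Bids in the home block lie in $[\beta_t,2\beta_t]$, and bids in later blocks are at most $2\beta_{t+1}=2\sigma^5\beta_t$. So on her home good, $\beta_t\mu_i\le Q_{ij}\le2\beta_tS_i+2\beta_{t+1}$.

Suppose $i$ also bids on a second good. Then everyone below her there bids at most $2\beta_{t+1}$. This is clear if her second block has level above $t$. It follows from $(\ast)$ if she is a backward wire. For $u_1,u_2,u_3$ it holds because each is last in her second seed block. So the second good adds at most $2\beta_{t+1}$ to her cost, which proves \eqref{eq:cost}.

In case (i) we get $f_i\le2r$. In case (ii) we get $C_i\le12\beta_tw\mu_i$, so $f_i\ge r/12$. Both claims follow because $2^\kappa=16K$.
\end{proof}

The odd cycle in the seed fixes the scale of all signals.

\begin{lemma}\label{lem:seed}
All buyers in the seed blocks are light, and the floor buyer of block $t$ has signal $\phi_t\pm4\kappa$.
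\end{lemma}

\begin{proof}
Write $a_j=\theta_{u_j}$ and $\hat a_j=\max\{a_j,a_{j+1}\}$. If $a_{j+1}\le\sigma$, then \eqref{eq:cost} gives $C_{u_j}\le6\sigma$, so $a_j\ge\sigma/(6K)$. In either case $\hat a_j\ge2^{-\kappa}\sigma$.

Go through the floor buyers of the seed block of good $j$ from the top. If those above $i$ are light, then Lemma~\ref{lem:response}(i) with $w=1$ gives $\theta_i\le2^{2\kappa}\sigma^2$. So all of them are light and have $\theta_i\le\hat a_j/n$.

It follows that $W_{u_j}\ge1/2$, and so $a_ja_{j+1}\le2^\kappa\sigma^2$. For the other direction, \eqref{eq:cost} gives $C_{u_j}\le6$, so $a_j\ge\sigma^2/(6K)$ for every $j$. Using this for $j+1$, we get
\[
\max\{\sigma^2,C_{u_j}\}\le\max\{\sigma^2,\,2a_{j+1}+4\sigma^5\}\le6Ka_{j+1},
\]
and hence $a_ja_{j+1}\ge\sigma^2/(6K^2)$. Thus $\log(a_ja_{j+1}/\sigma^2)=0\pm2\kappa$ for all $j$. Since
\[
a_j^2=\frac{(a_ja_{j+1})(a_{j+2}a_j)}{a_{j+1}a_{j+2}},
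\]
we obtain $\log(a_j/\sigma)=0\pm3\kappa$. In particular, $u_j$ is light.

Finally, a floor buyer $i$ with home on good $j$ has $W_i\in[1/2,1]$, $\mu_i=\hat a_j$ and $S_i\le3\mu_i$. If she is the floor buyer of block $t$, both parts of Lemma~\ref{lem:response} apply with $w=1$ and $r=\sigma^32^{\phi_t}/\hat a_j$. This gives her signal.
\end{proof}

For $t\ge1$, let $w_t$ be the product of $1-\theta_k$ over all buyers in the earlier blocks on the good of block $t$, including the seed block. Put $\omega_t=-\log w_t\ge0$. The next lemma shows that an inverter is sensitive to $\omega_t$ and a repeater is not.

\begin{lemma}\label{lem:block}
Suppose $\omega_t\le n$.
\begin{enumerate}
\item[(a)] If block $t$ is an inverter or an ordinary repeater, its residents are light.
\item[(b)] If it is an inverter, its output has signal $\omega_t-M_t\pm5\kappa$.
\item[(c)] If it is an ordinary repeater with $M_t\le P$, or a blocking repeater with $M_t\le3E$, each output has signal $M_t+c_t\pm E$. In the blocking case, the blocker has $\theta_i\le1/2$ and the middle buyer is light.
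\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:response} with $w=w_t\ge2^{-P}$ throughout. Every resident has $W_i\le w_t$. Let $M$ be the largest signal of an input, including the floor buyer. By Lemma~\ref{lem:seed}, $M=M_t\pm4\kappa$ and $M\ge-P$.

(a) A resident $i$ other than a blocker has $B_i\le\sigma^32^P\beta_t$ and $\mu_i\ge\sigma^22^{-P}$. Whenever $W_i\ge w_t/2$, part (i) gives $\theta_i\le\sigma2^{4P}$, so she is light. Apply this to the residents in turn, starting from the top.

(b) The output has $W_i=w_t$, $\mu_i=\sigma^22^M$ and $S_i\le3\mu_i$. Moreover, $w_t\mu_i\ge\sigma^5$ and $r=\sigma^22^{\omega_t-M}\le1$. Parts (i) and (ii) give her the signal $\omega_t-M\pm\kappa$.

(c) Here $M\le2P$. Let $\lambda$ be the participation probability of the middle buyer. As in (b), part (ii) applies to her, now with $r=\sigma2^{\omega_t-M}$. So
\begin{equation}\label{eq:middle}
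\lambda\ge\sigma2^{\omega_t-M-\kappa}\ge\sigma2^{-3P}.
\end{equation}
Let $i$ be an output. Put $s=\sigma^2$ if she is a wire and $s=1$ if she is a blocker, so that $B_i=\sigma s2^{c_t}\beta_t$. She has $\mu_i\ge\lambda$. She also has $W_i\ge w_t/2$, by (a) or because she is first in the block. Part (i) and \eqref{eq:middle} give
\begin{equation}\label{eq:upper}
r\le s2^{M+c_t+\kappa},\qquad x_i\le M+c_t+2\kappa\le M_t+c_t+E.
\end{equation}
For a blocker, the last expression is at most $-1$, so $\theta_i\le1/2$. For both kinds of repeater, the middle buyer therefore wins against the buyers above her with probability at least $w_t/2$. So she is light by the argument for (a), and part (i) gives $\lambda\le\sigma2^{\omega_t-M+\kappa}$.

By \eqref{eq:upper} and $M\le2P$, every input and every output wire of the block participates with probability at most $\sigma^22^{4P}$. By \eqref{eq:middle}, these probabilities sum to at most $\lambda$. Hence an output $i$ has $\mu_i=\lambda$ and $S_i\le2\lambda$. Also $w_t\lambda\ge\sigma^5$, and $r\le1$ by \eqref{eq:upper}. Part (ii) and the upper bound on $\lambda$ now give $x_i\ge M+c_t-2\kappa\ge M_t+c_t-E$.
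\end{proof}

Next we verify the hypotheses of Lemma~\ref{lem:block} for every block. The backward wires require some care, because their signals are not yet bounded when we reach the blocks that they feed.

\begin{lemma}\label{lem:global}
Every buyer other than a blocker is light, and every blocker has $\theta_i\le1/2$. The outputs of block $t$ have signal
\[
\begin{cases}
M_t+c_t\pm E&\text{for a repeater,}\\
\omega_t-M_t\pm E&\text{for an inverter on good 1,}\\
-M_t\pm E&\text{for an inverter on good 2 or 3.}
\end{cases}
\]
\end{lemma}

\begin{proof}
We prove two statements by induction on $t$. First, the residents of block $t$ satisfy the stated bounds on $\theta$. Second, unless block $t$ is a relay, its outputs obey the stated formula and have signal at most $tD$.

Consider a buyer in an earlier block on the good of block $t$. Her home has level below $t$: this follows from $(\ast)$ if she is a backward wire, and is immediate otherwise. By the induction hypothesis and Lemma~\ref{lem:seed}, her probability is at most $1/2$. So $\omega_t\le n$. Blockers bid only on good 1, so $\omega_t\le1$ on goods 2 and 3. There are now four cases.
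\begin{itemize}
\item For an inverter, parts (a) and (b) of Lemma~\ref{lem:block} apply. The output has signal at most $n+10T+E=D$.
\item For a relay, part (a) gives all that is claimed.
\item Any other ordinary repeater is fed only by earlier blocks that are not relays. So $M_t\le(t-1)D\le P$, and parts (a) and (c) apply. The outputs have signal at most $(t-1)D+10T+E\le tD$.
\item For a blocking repeater, consider the earlier blocks of its gadget. The inverter $H_1$ is on good 2 and has floor 0, so its output is at most $E$. The outputs of $H_2$ and $H_4$ are then at most $2E$ and $3E$. Hence $M_t\le3E$, and part (c) applies.
\end{itemize}
This completes the induction. It remains to prove the formula for the relays, and we already know that $\omega_t\le n$ for each of them. The inverter $Y_q$ has output at most $D$. Apply Lemma~\ref{lem:block}(c) to $Y_{q-1},\dots,Y_1$ in this order. Each step raises the upper bound on the signal by at most $E$, so every relay has $M_t\le D+qE\le P$, as required.
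\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
We use the formulas of Lemma~\ref{lem:global} throughout. The wires leaving the repeater of a node $h$ have signal $Tv(h)\pm E$. For a gate $g$, let $U$ be the largest signal of a wire entering its gadget. Then $\max\{U,-10T\}=T\bar v(g)\pm E$. Note that $2E/T=\varepsilon$.

\emph{Shift and negation gates.} For $\Shift_c$, the first block outputs $T\bar v(g)\pm2E$. Since $\bar v(g)\ge-10$, the second block has $M_t=T\bar v(g)\pm2E$. So $v(g)=\bar v(g)+c\pm\varepsilon$. For $\Neg$, the first block outputs $-T\bar v(g)\pm2E$. The second block then has $M_t=-T\min\{\bar v(g),10\}\pm2E$, as required.

\emph{Threshold gates.} The output of $H_1$ is $-\max\{U,0\}\pm E$. Let $X$ be the maximum of this output and $-10T$. Following the signal through $H_2$, $H_4$ and the blocking repeaters, we find that each of the $L$ blockers $k$ of the gadget has
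\[
\log\theta_k=X-4E-1\pm3E.
\]
Let $\Delta=-\sum_k\log(1-\theta_k)$, summed over these blockers. Since $\theta_k\le1/2$, we have $\sum_k\theta_k\le\Delta\le2\sum_k\theta_k$.
\begin{itemize}
\item If $\bar v(g)\le0$, then $U\le E$ and $X\ge-2E$. So $\Delta\ge L2^{-9E-1}=22T$.
\item If $\bar v(g)\ge1$, then $U\ge T-E$ and $X\le-T+2E$. So
\[
\Delta\le L2^{E-T}=44T\cdot2^{10E-T}\le44T\cdot2^{-T/2}\le1,
\]
using $T\ge20E\ge600$.
\end{itemize}
Let $\omega$ and $\omega'$ be the values of $\omega_t$ at $H_3$ and $H_7$. The buyers counted in $\omega'$ but not in $\omega$ are the $L$ blockers and some light buyers. Hence $\Delta\le\omega'-\omega\le\Delta+1$.

Block $H_3$ has $M_t=0$ and outputs $\omega\pm E$. Block $H_5$ then outputs $\omega\pm2E$. Block $H_7$ outputs $\omega'-\omega\pm3E$, which is $\Delta\pm4E$, and $H_8$ outputs $\Delta\pm5E$. All these signals exceed $-10T$, so the floors have no effect on them. Thus
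\[
Tv(g)=\Delta-11T\pm5E.
\]
Since $5E+1\le T$, we get $v(g)\ge10$ in the first case and $v(g)\le-10$ in the second.

\emph{The loops.} The signal of $o_a$ passes through the inverter $Z_a$, through at most $q-1$ relays, and through the inverter $F$ or $Y_0$, before it enters the repeater of $y_a$. These inverters are on goods 2 and 3, and all floors on the way are $-10T$. Note that $(q+2)E\le T$.

If $v(o_a)\ge10$, then $Z_a$ outputs at most $-10T+2E$. The last inverter then has $M_t\le-10T+(q+1)E$ and outputs at least $9T$. So $v(y_a)\ge9$. If $v(o_a)\le-10$, then $Z_a$ outputs at least $10T-2E$. The last inverter then has $M_t\ge10T-(q+1)E$ and outputs at most $-9T$. So $v(y_a)\le-9$. This proves \eqref{eq:loop}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spread}}\label{app:spread}

Let $B_{\min}=\min_iB_i$, and put
\[
\tau=\frac{\delta}{8mR},\qquad \ell=\lceil\log(1/\tau)\rceil+1,\qquad \eta=\frac{\delta}{16\ell}.
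\]
Let $\theta^*$ be an exact equilibrium for the budgets $B_i'=(1-\delta/2)B_i$. Stars denote quantities evaluated at $\theta^*$. For each good $j$, the set $A_j=\{i:W^*_{ij}\ge\tau\}$ is an initial segment of the ranking, and $\sum_{i\in A_j}\theta_i^*\le\ln(1/\tau)+1\le\ell$. Call a buyer \emph{large} if she lies in some $A_j$ and has $\theta_i^*>1/2$. Each $A_j$ contains at most $2\ell$ large buyers.

\emph{Nearby profiles are approximate equilibria.} Suppose that
\begin{equation}\label{eq:near}
(1-\eta)\theta_i^*\le\theta_i\le\theta_i^*\ \text{ for all }i,\qquad \theta_i\ge\theta_i^*-\eta\tau\ \text{ for large }i.
\end{equation}
We can sample participation under $\theta$ by sampling it under $\theta^*$ and then removing each participant independently, with probability at most $\eta$. Hence $(1-\eta)Q^*_{ij}\le Q_{ij}\le Q^*_{ij}$ and $W_{ij}\ge W^*_{ij}$. A buyer with $\theta_i^*<1$ therefore spends at least $(1-\eta)^2B_i'\ge(1-\delta)B_i$. Every other buyer has $\theta_i\ge1-\delta$.

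To bound $W_{ij}$ from above, keep only the factors of the buyers in $A_j$. Under $\theta^*$, their product is at most $\max\{W^*_{ij},\tau\}$. Passing to $\theta$ multiplies the factor of a buyer $k$ who is not large by at most $1+2\eta\theta_k^*$, and adds at most $\eta\tau$ to the factor of a large buyer. So
\[
W_{ij}\le e^{2\eta\ell}\big(W^*_{ij}+\tau+2\ell\eta\tau\big)\le(1+\delta/4)W^*_{ij}+2\tau.
\]
Buyer $i$ thus spends at most $(1+\delta/4)B_i'+2\tau mRB_{\min}\le B_i$. This shows that $\theta$ is a $\delta$-approximate equilibrium.

\emph{Enumeration.} Round each $C^*_{ij}$ up to the nearest number $\hat C_{ij}$ of the form $\frac{\eta B_{\min}}{3m}(1+\eta/3)^s$, with $s\ge0$ an integer. Since $C^*_{ij}\le RB_{\min}$, there are $J=O(\ell^2/\delta)$ possible values. Both $W^*_{ij}$ and $Q^*_{ij}$ are nonincreasing down the ranking of good $j$, so the same holds for $\hat C_{ij}$. Hence there are at most $(n+1)^{mJ}$ possible arrays $(\hat C_{ij})$.

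For a buyer who is not large, set $\theta_i=B_i'/\max\{B_i',\sum_j\hat C_{ij}\}$. As $B_{\min}\le2B_i'$, the denominator lies between $\max\{B_i',C_i^*\}$ and $1+\eta$ times that number. For a large buyer, round $\theta_i^*$ down to a multiple of $\eta\tau$. The resulting profile satisfies \eqref{eq:near}.

There are at most $\big((n+1)(1+1/(\eta\tau))\big)^{2m\ell}$ choices for the large buyers and their rounded probabilities. The algorithm tries every such choice with every array, and checks each resulting profile exactly. It examines $(n+1)^{O(m\ell^2/\delta)}$ profiles, at least one of which is a $\delta$-approximate equilibrium. \qed

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

Buyers who bid zero get $\theta_i=1$ and can be ignored. Number the others $1,\dots,n$ by rank, with bids $b_1\ge\dots\ge b_n>0$, and put $b_{n+1}=0$. Let $B_i'=(1-\delta/2)B_i$. Define $w_k=B_k'/b_{k+1}$ for $k<n$, and $w_n=1$.

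For $1\le k\le n$ and $w\in[0,w_k]$, set $\theta_i=1$ for all $i\ge k$. Starting from $A_k=w$ and $Q_{k-1}=b_k$, compute for $i=k-1,\dots,1$
\[
A_i=A_{i+1}+\frac{B_i'}{Q_i},\qquad \theta_i=\frac{B_i'}{A_iQ_i},\qquad Q_{i-1}=\theta_ib_i+(1-\theta_i)Q_i.
\]
Let $\Phi_k(w)=A_1$. For $i<k$ we have $\theta_i\in(0,1]$ and $A_{i+1}=(1-\theta_i)A_i$, and $Q_i$ is the expected highest participating bid below $i$. If $A_1>0$, the buyers above $i\le k$ are all absent with probability $A_i/A_1$. So each buyer $i<k$ spends exactly $B_i'/A_1$, buyer $k$ spends $wb_{k+1}/A_1\le B_k'/A_1$, and later buyers spend nothing.

One step of the recursion shows that $\Phi_{k+1}(0)=\Phi_k(w_k)$. Also $\Phi_1(0)=0$ and $\Phi_n(w_n)\ge1$. Rescaling each domain to unit length, we can join $\Phi_1,\dots,\Phi_n$ into a continuous function $\Phi$ on $[0,n]$ that attains the value 1.

For $i<k$ we have $b_n\le Q_i\le b_1$ and $B_i'/b_1\le A_i\le w_k+\sum_hB_h'/b_n$. All denominators are thus at least $2^{-p}$, and all intermediate values at most $2^p$, for a polynomial $p$ in the input size. The recursion has $O(n)$ operations. So $\Phi$ has a Lipschitz constant of polynomial bit length, and $\Phi$ and $\theta$ can be evaluated to $s$ bits in time polynomial in $s$ and the input size.

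Bisection therefore finds a point with $|\Phi-1|\le\delta/8$ in the claimed time. At that point, nobody spends more than $(1-3\delta/8)B_i$, and each buyer $i<k$ spends at least $(1-5\delta/8)B_i$. Round $\theta_1,\dots,\theta_{k-1}$ within $[0,1]$, finely enough that the spending of each buyer $i$ changes by at most $\delta B_i/8$. Polynomially many bits suffice, and the result is a $\delta$-approximate throttling equilibrium. \qed

\end{document}
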